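\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\bK}{\mathbf K}
\newcommand{\bA}{\mathbf A}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\pen}{\mathrm{pen}}

\title{The exact price of tuning the regularization\\ in streaming kernel regression}
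\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence bounds for kernel regression when the regularization is chosen from the data. For a fixed regularization, the self-normalized bound fails with probability at most $\delta$. We ask how often it fails when a tuned value is plugged in. For adaptive sampling in dimension $d\ge2$ we find the exact worst case, for every $\delta$ and every family of regularizers: it is $\delta$ times the Shtarkov integral of the associated Gaussian priors, capped at one. For an interval $[\lambda_-,\lambda_+]$ the factor is $1+c_d\ln(\lambda_+/\lambda_-)$, with $c_d\sim\sqrt{d/4\pi}$. In infinite dimension the union bound is exact however close the candidates are, and tuning over any interval can fail almost surely. We then give a bound, valid for all kernels and all regularizations at once, that asymptotically attains this price. In contrast, for Gaussian noise, a fixed sample size and a design independent of the noise, tuning is free, even along an arbitrary ordered family of kernels. Tuning the regularization stays free when the variance is unknown. As a by-product, the restricted likelihood ratio statistic for a single variance component is dominated by $\chi^2_2$ for every design. We close with a kernel bandit algorithm whose regret bound is that of the best regularization in hindsight.
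\end{abstract}

\section{Introduction}

In Bayesian optimization and in bandit problems, kernel regression turns a few noisy evaluations of a function into a decision about where to evaluate it next. The decision rests on an estimate and on a confidence envelope around it, and both depend on a regularization parameter $\lambda$. A good value of $\lambda$ depends on the noise, the target and the amount of data, so it is normally chosen by looking at the observations.

The standard guarantees, however, are proved for a value fixed in advance \citep{APS11,AY12,CG17}. \citet{DMP18} allow a data-dependent value $\lambda_t$. They assume a deterministic floor $\lambda_\star\le\lambda_t$, and they charge the information gain of the floor, $\gamma_t(\lambda_\star)$, instead of $\gamma_t(\lambda_t)$. If $\gamma_t(\lambda)$ grows like $(t/\lambda)^\alpha$, this multiplies the main term by $(\lambda_t/\lambda_\star)^\alpha$. Their result leads to a question that does not seem to have been asked. \emph{If nothing is charged, and the tuned value is plugged into the bound for fixed $\lambda$, how often does that bound fail?} The answer is the price that any correction has to pay.

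Theorem~\ref{thm:exact} computes this price exactly for adaptive sampling. Its proof shows that a sampling rule can make pure noise look like a signal drawn from a prescribed prior. Corollary~\ref{cor:infinite} and Proposition~\ref{prop:all} show that the price is unbounded in infinite dimension. Theorem~\ref{thm:uniform} gives a computable and asymptotically exact correction for every kernel, and Corollary~\ref{cor:floor} uses it to replace $\gamma_t(\lambda_\star)$ with $\gamma_t(\lambda_t)$ in the empirical envelope of Durand et al. Theorems~\ref{thm:chain} and~\ref{thm:student} show that there is no price for passive designs, with known or unknown variance. Section~\ref{sec:bandits} treats kernelized bandits, and Section~\ref{sec:discussion} compares the results with earlier work. Proofs are in the appendix.

\section{Streaming kernel regression with a plugged-in regularization}\label{sec:stream}

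At time $t\ge1$ a learner chooses $x_t\in\cX$ and observes $y_t=f_\star(x_t)+\xi_t$. The function $f_\star$ belongs to the RKHS $\cK$ of a continuous kernel $k$ on a compact metric space $\cX$. We use the \emph{sub-Gaussian predictable model} of \citet{DMP18}: for some filtration $(\cH_t)$ and some $\sigma>0$, the point $x_t$ is $\cH_{t-1}$-measurable, $\xi_t$ is $\cH_t$-measurable, and
\[
\E[e^{h\xi_t}\mid\cH_{t-1}]\le e^{h^2\sigma^2/2}\qquad\text{for all }h\in\R .
\]
Write $Y_t=(y_s)_{s\le t}$, $E_t=(\xi_s)_{s\le t}$, $k_t(x)=(k(x,x_s))_{s\le t}$ and $\bK_t=(k(x_s,x_{s'}))_{s,s'\le t}$. For $\lambda>0$ and $\delta\in(0,1)$ let
\begin{align*}
f_{\lambda,t}(x)&=k_t(x)^\top(\bK_t+\lambda I)^{-1}Y_t, &
k_{\lambda,t}(x,x)&=k(x,x)-k_t(x)^\top(\bK_t+\lambda I)^{-1}k_t(x),\\
\gamma_t(\lambda)&=\tfrac12\ln\det(I+\bK_t/\lambda), &
D_{\lambda,t}(\delta)&=2\ln(1/\delta)+2\gamma_t(\lambda),
\end{align*}
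and let $\bA_{\lambda,t}=\bK_t(\bK_t+\lambda I)^{-1}$ be the smoothing matrix.

Put $\phi(x)=k(x,\cdot)$, $V_t=\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$ and $S_t=\sum_{s\le t}\xi_s\phi(x_s)$. Then $f_{\lambda,t}-f_\star=(V_t+\lambda I)^{-1}(S_t-\lambda f_\star)$, and the Cauchy--Schwarz inequality gives the usual deterministic bound
\begin{equation}\label{eq:det}
|f_\star(x)-f_{\lambda,t}(x)|\le\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\Big[\sqrt\lambda\,\|f_\star\|_\cK+\sqrt{E_t^\top\bA_{\lambda,t}E_t}\Big].
\end{equation}
The noise term is controlled through the self-normalized statistic
\[
M_t(\lambda)=\exp\Big(\frac{E_t^\top\bA_{\lambda,t}E_t}{2\sigma^2}-\gamma_t(\lambda)\Big).
\]
For fixed $\lambda$, with probability at least $1-\delta$ we have $M_t(\lambda)\le1/\delta$ for all $t$. With \eqref{eq:det}, this gives Theorem~2.1 of \citet{DMP18}:
\begin{equation}\label{eq:env}
\forall x\in\cX,\qquad|f_\star(x)-f_{\lambda,t}(x)|\le\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\Big[\sqrt\lambda\,\|f_\star\|_\cK+\sigma\sqrt{D_{\lambda,t}(\delta)}\Big].
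\end{equation}

\begin{definition}[Failure probability after tuning]
For a nonempty set $\cL$ of regularizers, let
\[
\Fail(\cL,\delta)=\sup\ \P\big(\exists t\ge0,\ \exists\lambda\in\cL:\ M_t(\lambda)>1/\delta\big),
\]
where the supremum runs over the sub-Gaussian predictable model.
\end{definition}

For the linear kernel on $\R^d$ we also allow a positive definite matrix $\Lambda$ as regularizer, a scalar $\lambda$ standing for $\lambda I$. We then set
\[
M_t(\Lambda)=\det(I+\Lambda^{-1}V_t)^{-1/2}\exp\Big(\frac{S_t^\top(V_t+\Lambda)^{-1}S_t}{2\sigma^2}\Big).
\]
Let $\pi_\Lambda$ be the density of $\cN(0,\Lambda^{-1})$. The Shtarkov integral of $\cL$ is
\[
\cS(\cL)=\int_{\R^d}\sup_{\Lambda\in\cL}\pi_\Lambda(\theta)\,d\theta\ \in[1,\infty].
\]

\begin{theorem}[Exact price of tuning]\label{thm:exact}
Let $d\ge2$, and let $k(x,x')=x^\top x'$ on a ball of $\R^d$ centered at the origin. For every nonempty set $\cL$ of positive definite matrices and every $\delta\in(0,1)$,
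\[
\Fail(\cL,\delta)=\min\{1,\ \delta\,\cS(\cL)\}.
\]
The supremum is unchanged if we require Gaussian noise, $f_\star=0$, a deterministic sampling rule, and failure at a single deterministic time. In particular,
\begin{equation}\label{eq:interval}
\Fail([\lambda_-,\lambda_+],\delta)=\min\Big\{1,\ \delta\Big(1+c_d\ln\frac{\lambda_+}{\lambda_-}\Big)\Big\},\qquad c_d=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\sim\sqrt{\frac d{4\pi}}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:equiv}
For the linear kernel and $f_\star=0$, inequality \eqref{eq:det} is an equality when $x$ is proportional to $S_t$. So \eqref{eq:env} fails exactly when $M_t(\lambda)>1/\delta$, and \eqref{eq:interval} is also the worst-case failure probability of the envelope itself.
\end{remark}

\begin{remark}
The experiments of \citet{DMP18} use $\delta=0.1$ and noise bounds that correspond to $\lambda_+/\lambda_-=10^4$. With these values, \eqref{eq:interval} equals one as soon as $d\ge13$. If each coordinate has its own regularization in $[\lambda_-,\lambda_+]$, the integral factorizes and the price is $\big(1+\ln(\lambda_+/\lambda_-)/\sqrt{2\pi e}\big)^d$.
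\end{remark}

One might expect two nearly equal values of $\lambda$ to count as one. In infinite dimension they do not.

\begin{corollary}[Infinite dimension]\label{cor:infinite}
Let $k(x,x')=\langle x,x'\rangle$ on the compact set $\cX=\{x\in\ell^2:|x_i|\le2^{-i}\text{ for all }i\}$.
\begin{enumerate}
\item[(i)] For every nonempty finite $\cL\subset(0,\infty)$, $\ \Fail(\cL,\delta)=\min\{1,|\cL|\,\delta\}$.
\item[(ii)] Let $0<\lambda_-<\lambda_+$, let $f_\star=0$, and let the noise be Gaussian. There are a sampling rule and a predictable sequence $\lambda_t\in[\lambda_-,\lambda_+]$ such that $\sup_tM_t(\lambda_{t+1})=\infty$ almost surely.
\end{enumerate}
\end{corollary}

Remark~\ref{rem:equiv} applies to this kernel too. Hence, if $\gamma_t(\lambda_\star)$ is replaced by $\gamma_t(\lambda_{t+1})$ in Theorem~2.2 of \citet{DMP18}, the resulting envelope can fail with probability one, for every $\delta$ and however narrow the range of tuning.

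The next statement concerns the statistic $M_t$ for a general kernel. It covers the Gaussian and Mat\'ern kernels.

\begin{proposition}[No constant price for any kernel of infinite rank]\label{prop:all}
If $\dim\cK=\infty$ and $0<\lambda_-<\lambda_+$, then $\Fail([\lambda_-,\lambda_+],\delta)/\delta\to\infty$ as $\delta\to0$. This holds even if the supremum is restricted to Gaussian noise and deterministic sequences $(x_t)$.
\end{proposition}

\section{Confidence bounds for all regularizations at once}\label{sec:uniform}

A correction for a general kernel must therefore involve a substitute for $d$. We use the degrees of freedom
\[
\nu_t(\lambda)=\operatorname{tr}\big(2\bA_{\lambda,t}-\bA_{\lambda,t}^2\big)\ \le\ \min\{\operatorname{rank}\bK_t,\ 4\gamma_t(\lambda)\}.
\]
The inequality holds because $2a-a^2\le\min\{1,-2\ln(1-a)\}$ on $[0,1)$.

\begin{theorem}[Streaming kernel least squares without a floor]\label{thm:uniform}
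Let $q$ be a probability density on $\R$ such that $\ln q$ is $\beta$-Lipschitz, and set
\[
\pen_t(\lambda)=\ln\frac1{q(\ln\lambda)}+\frac12\ln\frac{\nu_t(\lambda)+4}{4\pi}+\beta\sqrt{\frac2{\nu_t(\lambda)+2}}.
\]
In the sub-Gaussian predictable model, with probability at least $1-\delta$, for all $t\ge0$, $\lambda>0$ and $x\in\cX$,
\[
|f_\star(x)-f_{\lambda,t}(x)|^2\le\frac{k_{\lambda,t}(x,x)}{\lambda}\Big[\lambda\|f_\star\|_\cK^2+\sigma^2D_{\lambda,t}(\delta)+2\sigma^2\pen_t(\lambda)\Big].
\]
\end{theorem}

\begin{remark}
The correction is asymptotically exact, including the constant $4\pi$. Let $L=\ln(\lambda_+/\lambda_-)$ and $q(u)=e^{-\mathrm{dist}(u,[\ln\lambda_-,\ln\lambda_+])}/(L+2)$. In dimension $d$ we have $\nu_t\le d$. So as $d,L\to\infty$, uniformly over $t$ and $\lambda\in[\lambda_-,\lambda_+]$,
\[
\pen_t(\lambda)\le\ln(1+c_dL)+o(1).
\]
By Theorem~\ref{thm:exact} and Remark~\ref{rem:equiv}, no correction bounded by a constant smaller than $\ln(1+c_dL)$ is valid.
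\end{remark}

In applications $\|f_\star\|_\cK$ is replaced by a known bound $C>0$, and $\lambda$ is kept above $\sigma^2/C^2$. Squaring the bracket in \eqref{eq:env} then produces a cross term, which is large enough to pay the whole correction.

\begin{corollary}[The information gain of the tuned value suffices]\label{cor:floor}
Let $C>0$ with $C\ge\|f_\star\|_\cK$, let $\lambda_\star=\sigma^2/C^2$, and let $\delta\le1/e$. With probability at least $1-\delta$, for all $t\ge0$, $\lambda\ge\lambda_\star$ and $x\in\cX$,
\[
|f_\star(x)-f_{\lambda,t}(x)|\le\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\,B_{\lambda,t}(\delta),\qquad B_{\lambda,t}(\delta)=\sqrt\lambda\,C+\sigma\sqrt{D_{\lambda,t}(\delta)}.
\]
\end{corollary}

\begin{remark}
Suppose that $\sigma$ is unknown, and that $\sigma_{+,t}\ge\sigma$ for all $t$ with probability at least $1-\delta'$. Then with probability at least $1-\delta-\delta'$ the corollary holds with $\sigma_{+,t}$ in place of $\sigma$, for all $\lambda\ge\sigma_{+,t}^2/C^2$. This improves Corollary~3.1 of \citet{DMP18} in two ways. The information gain is evaluated at the value in use rather than at a lower confidence bound on $\lambda_\star$, and that value may be chosen in this range by any method, including cross-validation.
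\end{remark}

\section{Passive designs and unknown variance}\label{sec:passive}

The price found above comes from streaming. In this section $t$ is fixed and $(x_1,\dots,x_t)$ is independent of $E_t$; we call such a design \emph{passive}. For a positive semidefinite $t\times t$ matrix $K$, let
\[
M[K]=\det(I+K)^{-1/2}\exp\Big(\frac{E_t^\top K(I+K)^{-1}E_t}{2\sigma^2}\Big),
\]
so that $M_t(\lambda)=M[\bK_t/\lambda]$. A \emph{chain} is a set of such matrices that is totally ordered by the positive semidefinite order. Its members need not commute.

\begin{theorem}[Tuning is free for passive designs]\label{thm:chain}
Let the design be passive, $E_t\sim\cN(0,\sigma^2I)$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every chain $\mathcal C$ determined by the design, $\ \P\big(\sup_{K\in\mathcal C}M[K]>1/\delta\big)\le\delta$.
\item[(ii)] For the regularization path we also have $\ \P\big(\sup_{\lambda>0}M_t(\lambda)>1/\delta\big)\le\delta/\sqrt{2\ln(1/\delta)}$.
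\end{enumerate}
\end{theorem}

\begin{remark}
The constant in (i) is the best possible. Let $K_j$ be $\epsilon$ times the projection on the first $j$ coordinates. As $\epsilon\to0$, the random walk $\ln M[K_j]$, run in the time $s=j\epsilon^2/2$, converges to a Brownian motion with drift $-1/2$. The latter exceeds $\ln(1/\delta)$ with probability $\delta$. Looking only at $s=2\ln(1/\delta)$ shows that even a \emph{single} $\lambda$ can fail with probability equivalent to $\delta/\sqrt{4\pi\ln(1/\delta)}$ as $\delta\to0$. So (ii), which covers all $\lambda$, is asymptotically within a factor $\sqrt{2\pi}$ of the best bound for one $\lambda$.
\end{remark}

\begin{remark}
Part (i) also covers length scales, whose estimation \citet{DMP18} list as future work. On $\R^p$, the kernel $\rho^{-p}\exp(-\|x-x'\|^2/2\rho^2)$ has spectral density $\exp(-\rho^2\|\omega\|^2/2)$ up to a fixed constant. This is monotone in $\rho$, so the Gram matrices form a chain. For a fixed $\lambda$, the envelope \eqref{eq:env} thus holds for all $\rho$ at once, with the norm of $f_\star$ taken in the corresponding RKHS.
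\end{remark}

When $\sigma$ is unknown we use the scale-invariant statistic
\[
M_t^\circ(\lambda)=e^{-\gamma_t(\lambda)}\Big(\frac{\|E_t\|^2}{E_t^\top(I-\bA_{\lambda,t})E_t}\Big)^{t/2}.
\]

\begin{theorem}[Free tuning with unknown variance]\label{thm:student}
Let the design be passive, and let $E_t$ have any rotation-invariant law with no atom at $0$. Then $\P\big(\sup_{\lambda>0}M^\circ_t(\lambda)>1/\delta\big)\le\delta$. Consequently, if $C\ge\|f_\star\|_\cK$, then with probability at least $1-\delta$, for all $\lambda>0$ and $x\in\cX$,
\[
|f_\star(x)-f_{\lambda,t}(x)|\le\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\Big[\sqrt\lambda\,C+\sqrt{e^{D_{\lambda,t}(\delta)/t}-1}\,\Big(\sqrt{Y_t^\top(I-\bA_{\lambda,t})Y_t}+\sqrt\lambda\,C\Big)\Big].
\]
\end{theorem}

This envelope needs no upper or lower bound on $\sigma$, and it is finite for every $t\ge1$.

\begin{remark}[Variance components]
Consider a Gaussian linear mixed model with one variance component, and project out the fixed effects. Under the hypothesis that this component vanishes, the restricted likelihood ratio statistic is $2\ln\sup_\lambda M_t^\circ(\lambda)$, where $t$ is the residual dimension and $\bK_t$ is the projected covariance structure of the random effects \citep{CR04}. Theorem~\ref{thm:student} says that this statistic is stochastically dominated by $\chi_2^2$, for every design and sample size.

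The bound is sharp up to a factor $\pi$. Take $t=2$ and $\bK_t$ of rank one, and let $\psi$ be the angle between $E_t$ and the range of $\bK_t$, uniform on $(-\pi/2,\pi/2)$. The supremum is $1/|\sin2\psi|$ if $|\psi|<\pi/4$ and $1$ otherwise, so it exceeds $1/\delta$ with probability $\arcsin(\delta)/\pi$.
\end{remark}

\section{Application to kernelized bandits}\label{sec:bandits}

Corollary~\ref{cor:floor} allows a different regularization at every time and at every point. Consider the version of Kernel UCB that plays
\begin{equation}\label{eq:ucb}
x_{t+1}\in\mathop{\rm argmax}_{x\in\cX}\ \inf_{\lambda\ge\lambda_\star}\Big\{f_{\lambda,t}(x)+\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\,B_{\lambda,t}(\delta)\Big\}.
\end{equation}
The index is upper semicontinuous, so the maximum is attained. The regret is $\mathfrak R_T=\sum_{t\le T}(\max_xf_\star(x)-f_\star(x_t))$.

\begin{theorem}[Kernel UCB with the best regularization in hindsight]\label{thm:ucb}
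Assume the conditions of Corollary~\ref{cor:floor} and $\sup_xk(x,x)\le1$. With probability at least $1-\delta$, rule \eqref{eq:ucb} satisfies, for all $T$,
\[
\mathfrak R_T\le\inf_{\lambda\ge\lambda_\star}2B_{\lambda,T}(\delta)\sqrt{\frac{2T\gamma_T(\lambda)}{\lambda\ln(1+1/\lambda)}}.
\]
\end{theorem}

\begin{remark}
The choice $\lambda=\lambda_\star$ recovers the bound of \citet{DMP18} for known variance. If $\gamma_T(\lambda)=O((T/\lambda)^\alpha)$, the infimum is $O(T^{1/2+\alpha/(1+\alpha)})$. \citet{WWR23} obtain this rate by choosing $\lambda$ from the horizon and the eigenvalue decay. Rule \eqref{eq:ucb} needs neither, and the infimum is taken after the information gain of the points actually played is known.
\end{remark}

\section{Discussion and related works}\label{sec:discussion}

\paragraph{Concentration results.}
Besides the floor of \citet{DMP18}, the usual way to cover several regularizations is a union bound over a grid, as in \citet{JK24}. \citet{FR25} give bounds that hold for all ridge parameters at once. These come from one Gaussian mixture whose scale is fixed in advance, and both the log-determinant in their radius and their regret bound refer to that scale. Theorem~\ref{thm:uniform} starts from the same supermartingale (see also \citealp{NR21}) and lets the scale itself be tuned. Mixing over a hyperparameter is a standard device, and a half-logarithmic cost per parameter is familiar from universal coding \citep{Ris96}. What Theorem~\ref{thm:uniform} adds is a finite-sample, kernel-dependent form with an asymptotically optimal constant.

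\paragraph{Lower bounds.}
The upper bound in Theorem~\ref{thm:exact} is the normalized envelope of \citet{Sht87} combined with Ville's inequality. The new part is that it is attained for every family and every $\delta$. \citet{Lat23} and \citet{HS26} show that the term $\gamma_t$ is necessary, up to constants, for a fixed regularization. \citet{CQRZ26} study when the regularizer can be removed altogether. These works do not address the cost of selecting it. That feedback can drive least squares to a wrong limit goes back at least to \citet{LW82}, and Step~2 of Lemma~\ref{lem:silent} uses the Bayesian embedding of \citet{Ste77}.

\paragraph{Free maximization.}
Markov's bound is known to survive maximization for comonotone e-values \citep{BW24}, and for products $\prod_i(1-\lambda+\lambda e_i)$ of independent or co-valid e-values \citep{MRSWW26}. The families in Section~\ref{sec:passive} are in general of neither type. Tuning ordered linear smoothers is known to be cheap in terms of prediction risk \citep{Kne94,BY20}, and Theorem~\ref{thm:chain} is a counterpart for coverage with a sharp constant. For variance components, \citet{SL94} give an asymptotic calibration, and \citet{CR04} give an exact representation that is simulated design by design. We know of no earlier design-free domination. Counting upcrossings, as we do for Theorem~\ref{thm:chain}(ii), is a classical approach to such suprema \citep{Dav77}.

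\section{Conclusion}

The cost of tuning the regularization depends on how the data were collected. It is zero for a passive Gaussian sample of fixed size. For a stream it is exactly the Shtarkov integral of the priors, and for scalar regularization it can be paid with about half the logarithm of the degrees of freedom.

Several questions remain. The sampling rules in Theorem~\ref{thm:exact} are adversarial, and the proof gives no bound on the horizon they need. For the Gaussian and Mat\'ern kernels we show that the price is unbounded, but not that failure can be almost sure. We also do not know whether Theorem~\ref{thm:chain} extends to sub-Gaussian noise, or whether the factor $\sqrt{2\pi}$ in its second part can be removed.

\appendix

\section{The exact price of tuning}

Dividing $y_t$, $\xi_t$, $f_\star$ and $C$ by $\sigma$, we take $\sigma=1$ in all the appendices. We use two standard facts. A nonnegative supermartingale satisfies $\P(\sup_tX_t\ge c)\le\E X_0/c$ (Ville's inequality). A continuous nonnegative martingale that tends to $0$ exceeds $c$ with conditional probability $\min\{1,X_0/c\}$, given the initial $\sigma$-field (Doob's maximal identity).

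A \emph{rule} chooses $x_t$ as a measurable function of $y_1,\dots,y_{t-1}$. Let $\cF_t=\sigma(y_1,\dots,y_t)$. For a given rule, let $P_\theta$ be the law of $(y_t)_{t\ge1}$ when $y_t=\theta^\top x_t+\xi_t$ with independent standard Gaussian noise. On $\cF_t$,
\[
\frac{dP_\theta}{dP_0}=L_t(\theta)=\exp\Big(\theta^\top\sum_{s\le t}y_sx_s-\frac12\theta^\top V_t\theta\Big).
\]
For a probability density $\pi$, let $P_\pi$ be the joint law of $\theta\sim\pi$ and of data drawn from $P_\theta$. The data then have density $\bar M_t=\int L_t(\theta)\pi(\theta)d\theta$ with respect to $P_0$ on $\cF_t$.

The key lemma says that $\theta$ can be learned exactly from data that are almost indistinguishable from pure noise.

\begin{lemma}[Learning without a trace]\label{lem:silent}
Let $d\ge2$, let $\pi$ be a probability density supported in $\{\|\theta\|\le R\}$, and let $\epsilon>0$. There is a rule, with values in any prescribed ball around $0$, such that
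\begin{enumerate}
\item[(a)] $\E_0(\bar M_t-1)^2\le\epsilon$ for all $t$;
\item[(b)] the posterior mean $m_t=\E_\pi[\theta\mid\cF_t]$ converges to $\theta$, $P_\pi$-almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the canonical basis $(e_i)$ modulo $d$. Let $v_t$ be the projection of $e_t$ on $m_{t-1}^\perp$, normalized to unit length. If this projection vanishes, take $v_t=e_{t+1}$. In both cases $v_t\perp m_{t-1}$. The rule is $x_t=\eta\,t^{-1/2}v_t$, where $\eta\le1/R$ is small.

(a) Let $Q_t$ be the law of $\theta^\top x_t$ given $\cF_{t-1}$ under $P_\pi$. It is centered and supported in $[-\eta R/\sqrt t,\eta R/\sqrt t]$, and $\bar M_t/\bar M_{t-1}=\int e^{vy_t-v^2/2}Q_t(dv)$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\E_0\big[(\bar M_t/\bar M_{t-1})^2\mid\cF_{t-1}\big]=\iint e^{vv'}Q_t(dv)Q_t(dv')\le1+\eta^4R^4/t^2 .
\]
Thus $\E_0(\bar M_t-1)^2\le e^{2\eta^4R^4}-1$, which is at most $\epsilon$ for small $\eta$.

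(b) The bounded martingale $m_t$ converges to $m_\infty=\E_\pi[\theta\mid\cF_\infty]$. Consider the random subspace of poorly explored directions,
\[
\cU=\Big\{e\in\R^d:\ \sum_{t\ge1}(e^\top x_t)^2<\infty\Big\}.
\]
It is a proper subspace, because $\sum_t\|x_t\|^2=\infty$.

\emph{Step 1: $\theta\notin\cU$, $P_\pi$-almost surely.}
The set $\cU$ is Lebesgue-null, so by Fubini's theorem $P_0(\theta\in\cU)=0$ for almost every fixed $\theta$. Fix such a $\theta$ and an integer $n$. Let $P'$ be the law of the data when the drift $\theta^\top x_t$ is switched off from the first $t$ at which $\sum_{s\le t}(\theta^\top x_s)^2>n$. This switch is predictable. The likelihood ratio of $P'$ to $P_0$ on $\cF_t$ has second moment at most $e^n$, so $P'\ll P_0$ on $\cF_\infty$. The event $\{\sum_t(\theta^\top x_t)^2\le n\}$ is therefore $P'$-null. It has the same probability under $P_\theta$ as under $P'$. Letting $n\to\infty$ gives $P_\theta(\theta\in\cU)=0$, and we integrate over $\pi$.

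\emph{Step 2: $\theta-m_\infty\in\cU$, $P_\pi$-almost surely.}
Keep the same rule, but first draw $\theta$ from $\cN(0,I)$. The posterior is then $\cN(\hat\theta_t,\Sigma_t)$, with $\Sigma_t=(I+V_t)^{-1}$. The martingale $\hat\theta_t$ converges to a limit $\hat\theta_\infty$, and $\Sigma_t$ decreases to a limit $\Sigma_\infty$. Passing to the limit in conditional characteristic functions, the law of $\theta$ given $\cF_\infty$ is $\cN(\hat\theta_\infty,\Sigma_\infty)$. Hence $\theta\in\hat\theta_\infty+\operatorname{range}\Sigma_\infty$ almost surely.

Since $\pi\ll\cN(0,I)$, the same holds $P_\pi$-almost surely. This affine space is $\cF_\infty$-measurable, so it also contains $m_\infty$. It remains to check that $\operatorname{range}\Sigma_\infty\subset\cU$. For $e=\Sigma_\infty h$ and any $t$, using $\Sigma_t^{-1}\preceq\Sigma_s^{-1}$ for $s\ge t$,
\[
e^\top V_te\le\lim_{s\to\infty}h^\top\Sigma_s\Sigma_t^{-1}\Sigma_sh\le\lim_{s\to\infty}h^\top\Sigma_sh\le\|h\|^2 .
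\]

\emph{Step 3: $\cU=\{0\}$.}
By Steps 1 and 2, $m_\infty\notin\cU$. In particular $m_\infty\ne0$. Let $e\notin\R m_\infty$. Its projection on $m_{t-1}^\perp$ converges to a nonzero vector, whose $i$-th coordinate is nonzero for some $i$. So $|e^\top v_t|$ is bounded away from $0$ for large $t\equiv i \pmod d$, and $e\notin\cU$. Thus $\cU$ is a subspace of $\R m_\infty$ that does not contain $m_\infty$, which means $\cU=\{0\}$. Step 2 now gives $\theta=m_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.}
Assume $\cS(\cL)<\infty$. A Gaussian integral gives $M_t(\Lambda)=\int e^{\theta^\top S_t-\theta^\top V_t\theta/2}\pi_\Lambda(\theta)d\theta$. Therefore
\[
\sup_{\Lambda\in\cL}M_t(\Lambda)\le\int e^{\theta^\top S_t-\theta^\top V_t\theta/2}\sup_{\Lambda\in\cL}\pi_\Lambda(\theta)\,d\theta .
\]
The right side is a nonnegative supermartingale that starts at $\cS(\cL)$, and Ville's inequality applies.

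\emph{Reaching the level $\cS(\cL)$.}
We work under $P_0$, where $y_t=\xi_t$ and $M_t(\Lambda)=\int L_t\pi_\Lambda$. We claim that for all $0<s<\cS(\cL)$ and $\epsilon'>0$, there are $\Lambda_1,\dots,\Lambda_m\in\cL$, a rule and a deterministic $T$ such that
\begin{equation}\label{eq:reach}
P_0\Big(\max_{j\le m}M_T(\Lambda_j)>s\Big)\ge1-\epsilon'.
\end{equation}
By continuity in $\Lambda$, the supremum in $\cS(\cL)$ can be taken over a countable subset. By monotone convergence there are $\Lambda_1,\dots,\Lambda_m$ and $R$ such that, with $\pi_j=\pi_{\Lambda_j}$,
\[
s':=\int_{\|\theta\|\le R}\max_j\pi_j(\theta)\,d\theta>s .
\]
Apply Lemma~\ref{lem:silent} to $\pi=\mathbf 1_{\|\theta\|\le R}\max_j\pi_j/s'$. Bayes' formula gives
\[
\max_jM_t(\Lambda_j)\ge s'\,\bar M_t\,H_t,\qquad H_t=\max_j\ \E_\pi\Big[\frac{\pi_j(\theta)}{\max_i\pi_i(\theta)}\ \Big|\ \cF_t\Big].
\]
By (b) and martingale convergence, $H_t\to1$ almost surely under $P_\pi$. Put $c=\sqrt{s/s'}<1$, and choose $T$ with $P_\pi(H_T\le c)\le\epsilon$. By (a),
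\[
P_0(H_T\le c)\le\epsilon+\sqrt\epsilon\qquad\text{and}\qquad P_0(\bar M_T\le c)\le\epsilon/(1-c)^2 .
\]
Since $c$ does not depend on $\epsilon$, a small $\epsilon$ gives \eqref{eq:reach}.

\emph{Reaching the level $1/\delta$.}
If $\delta\cS(\cL)>1$, take $s=1/\delta$ in \eqref{eq:reach} and we are done. Otherwise fix $s<\cS(\cL)\le1/\delta$, and let $\hat\Lambda$ attain the maximum in \eqref{eq:reach}. After time $T$, play $x_t=2^{-n}e_1$. Given $\cF_T$, the sequence $(M_{T+i}(\hat\Lambda))_{i\ge0}$ has the law of $(X_{i4^{-n}})_{i\ge0}$, where
\begin{equation}\label{eq:embed}
X_u=X_0\int e^{vZ_u-uv^2/2}\,Q(dv).
\end{equation}
Here $X_0=M_T(\hat\Lambda)$, $Z$ is an independent Brownian motion, and $Q$ is the posterior law of $\theta_1$ at time $T$ under the prior $\pi_{\hat\Lambda}$. As $Q$ has a bounded density, $X_u=O(u^{-1/2}e^{Z_u^2/2u})$. So this continuous martingale tends to $0$ in probability, and hence almost surely.

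By Doob's identity and \eqref{eq:reach}, $X$ exceeds $1/\delta$ with probability at least $(1-\epsilon')s\delta$. By continuity, the probability that it does so on the grid $4^{-n}\mathbb N\cap[0,n]$ converges to the probability that it does so at all. Once the level is crossed we play $x_t=0$, which freezes $M_t$. Failure then holds at the deterministic time $T+n4^n$. Let $n\to\infty$, $\epsilon'\to0$ and $s\to\cS(\cL)$.

\emph{The case of an interval.}
The value $\pi_{\lambda}(\theta)$ is maximized over $[\lambda_-,\lambda_+]$ at the point nearest to $d/\|\theta\|^2$. The regions $\|\theta\|^2\le d/\lambda_+$ and $\|\theta\|^2\ge d/\lambda_-$ therefore contribute $\P(\chi_d^2\le d)+\P(\chi^2_d\ge d)=1$. Under $\pi_\lambda$, the variable $v=\ln\|\theta\|^2$ has density $(\lambda e^v/2)^{d/2}e^{-\lambda e^v/2}/\Gamma(d/2)$, whose maximum over $\lambda$ is $c_d$. The remaining region is an interval of length $\ln(\lambda_+/\lambda_-)$ in $v$. This proves \eqref{eq:interval}.
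\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
The set $\cX$ contains a ball around $0$ in the span of any finite set of coordinates, so Theorem~\ref{thm:exact} applies there.

(i) The upper bound is the union bound. Under $\pi_\lambda$ we have $\|\theta\|^2/d\to1/\lambda$ in probability as $d\to\infty$. Distinct values of $\lambda$ thus concentrate on disjoint shells, and $\cS(\cL)\to|\cL|$.

(ii) We proceed in stages, each on a fresh block of coordinates. The blocks are orthogonal, so $M_t(\lambda)$ is the product of the statistics of the stages. At the start of stage $n$, let $c>0$ be the current value of $\min_{\lambda\in[\lambda_-,\lambda_+]}M_t(\lambda)$, and let $s=\lceil n/c\rceil$. Choose $d\ge2$ with $c_d\ln(\lambda_+/\lambda_-)>s$, and run the rule of \eqref{eq:reach} with $\epsilon'=2^{-n}$. With conditional probability at least $1-2^{-n}$, the stage ends with $\max_\lambda M_t(\lambda)>n$. By the Borel--Cantelli lemma, almost surely this happens for all large $n$. Take $\lambda_{t+1}$ to be the smallest maximizer of $M_t$ on $[\lambda_-,\lambda_+]$, which is $\cF_t$-measurable.
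\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Take $f_\star=0$ and Gaussian noise, and let $\kappa=\sup_xk(x,x)/\lambda_-$. Fix distinct $\lambda_1,\dots,\lambda_m\in[\lambda_-,\lambda_+]$. Let $P_j$ be the law of $y_t=g(x_t)+\xi_t$, where $g$ is a centered Gaussian process with covariance $k/\lambda_j$. Then $dP_j/dP_0=M_t(\lambda_j)$ on $\cF_t$.

Choose $d$ points with an invertible Gram matrix $G$. Sample each of them $n$ times, put $T=dn$, and let $\bar y\in\R^d$ be the vector of averages. Under $P_j$ we have $\bar y\sim\cN(0,G/\lambda_j+I/n)$. For $d$ and then $n$ large, $\bar y^\top G^{-1}\bar y/d$ concentrates near $1/\lambda_j$. So there are disjoint events $\Omega_j\in\cF_T$ with $P_j(\Omega_j)\ge3/4$. After time $T$, always sample $x_1$.

Fix $j$, and let the Brownian motion $Z$ interpolate the partial sums of the later noise. Then $M_{T+i}(\lambda_j)=X_i$, with $X$ as in \eqref{eq:embed}, $X_0=M_T(\lambda_j)$, and $Q$ the law of $g(x_1)$ given $\cF_T$ under $P_j$. Let $X'$ be the martingale obtained by replacing $Q(dv)$ with $v^2Q(dv)$. It satisfies $\E_0X'_0=k(x_1,x_1)/\lambda_j\le\kappa$.

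Let $c=e^{3\kappa}/\delta$, and let $\tau$ be the first time at which $X=c$. For small $\delta$, Doob's identity and Ville's inequality give
\[
P_0(\Omega_j,\ X_0<c,\ \tau<\infty)=\frac{P_j(\Omega_j,\ X_0<c)}c\ge\frac1{2c},\qquad P_0\Big(\sup_uX'_u\ge4\kappa c\Big)\le\frac1{4c}.
\]
So the event $\Omega_j\cap\{\tau<\infty,\ X'_\tau\le4\kappa X_\tau\}$ has probability at least $1/(4c)$. On this event, Jensen's inequality yields
\[
X_{\lceil\tau\rceil}\ge c\,\exp\big(\bar v\,(Z_{\lceil\tau\rceil}-Z_\tau)-2\kappa\big),
\]
where $\bar v$ is the mean of the law proportional to $e^{vZ_\tau-\tau v^2/2}Q(dv)$. By the strong Markov property, the first term in the exponent is nonnegative with conditional probability at least $1/2$. In that case $X_{\lceil\tau\rceil}>1/\delta$. Summing over the disjoint events $\Omega_j$, the failure probability is at least $m\delta e^{-3\kappa}/8$ for all small $\delta$. Since $m$ is arbitrary, the result follows.
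\end{proof}

\section{Uniform confidence bounds and regret}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Define
\[
\ell_t(\lambda)=\tfrac12\|E_t\|^2-\tfrac12Y_t^\top(I-\bA_{\lambda,t})Y_t-\gamma_t(\lambda).
\]
Then $e^{\ell_t(\lambda)}$ is the density of $\cN(0,I+\bK_t/\lambda)$ at $Y_t$, divided by the standard Gaussian density at $E_t$. Factoring the first density into conditionals gives
\[
e^{\ell_t(\lambda)-\ell_{t-1}(\lambda)}=\int e^{h\xi_t-h^2/2}\,Q_t(dh),\qquad Q_t=\cN\Big(f_{\lambda,t-1}(x_t)-f_\star(x_t),\ \frac{k_{\lambda,t-1}(x_t,x_t)}\lambda\Big).
\]
So $e^{\ell_t(\lambda)}$ is a supermartingale that starts at $1$, and so is $\bar M_t=\int e^{\ell_t(e^u)}q(u)du$. With probability at least $1-\delta$, we have $\bar M_t\le1/\delta$ for all $t$.

The ridge objective $\sum_{s\le t}(y_s-f(x_s))^2+\lambda\|f\|_\cK^2$ has minimum $Y_t^\top(I-\bA_{\lambda,t})Y_t$. Expanding it around its minimizer and evaluating at $f_\star$ gives
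\[
\|f_\star-f_{\lambda,t}\|^2_{V_t+\lambda I}=\lambda\|f_\star\|_\cK^2+2\gamma_t(\lambda)+2\ell_t(\lambda).
\]
Also $\|\phi(x)\|^2_{(V_t+\lambda I)^{-1}}=k_{\lambda,t}(x,x)/\lambda$. By the Cauchy--Schwarz inequality, it suffices to prove the deterministic bound
\begin{equation}\label{eq:laplace}
\ell_t(\lambda)\le\ln\bar M_t+\pen_t(\lambda).
\end{equation}

Fix the data and $\lambda$, and put $n=2+\nu_t(\lambda)/2$. Let $G$ be a Gamma variable with shape $n$ and mean $1$, so that $\E G^{-1}=n/(n-1)$. The density of $\ln G$ is $p(v)=n^ne^{nv-ne^v}/\Gamma(n)$. With expectations over $G$ only, Jensen's inequality gives
\[
\ln\bar M_t\ge\E\,\ell_t(\lambda G)+\E\ln q(\ln\lambda+\ln G)-\E\ln p(\ln G).
\]

\emph{First term.}
The map $\lambda\mapsto Y_t^\top\bA_{\lambda,t}Y_t$ is convex and $\E G=1$. If $a_i$ are the eigenvalues of $\bA_{\lambda,t}$, we thus have
\[
\E\,\ell_t(\lambda G)\ge\ell_t(\lambda)-\frac12\sum_i\Psi(a_i),\qquad\Psi(a)=\E\ln(1-a+a/G).
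\]
We use the integration by parts formula $\E[(G-1)h(G)]=\E[Gh'(G)]/n$, then $a+(1-a)G\ge G^{1-a}$, and then the convexity of $s\mapsto\E G^s$ on $[-1,1]$. For $0<a<1$,
\[
\Psi'(a)=\E\frac{1-G}{a+(1-a)G}=\frac{1-a}n\,\E\frac G{(a+(1-a)G)^2}\le\frac{1-a}n\,\E G^{2a-1}\le\frac{1-a}{n-1}.
\]
Since $\Psi(0)=0$, we get $\frac12\sum_i\Psi(a_i)\le\nu_t(\lambda)/(4(n-1))\le\frac12$.

\emph{Second term.}
From $|\ln G|\le|G^{1/2}-G^{-1/2}|$ we get $\E|\ln G|\le(n-1)^{-1/2}$. So this term is at least $\ln q(\ln\lambda)-\beta/\sqrt{n-1}$.

\emph{Third term.}
Stirling's lower bound and $-\E\ln G=\ln n-\Gamma'(n)/\Gamma(n)\ge1/(2n)$ give
\[
-\E\ln p(\ln G)=\ln\Gamma(n)-n\ln n+n-n\,\E\ln G\ge\frac12\ln\frac{2\pi}n+\frac12 .
\]
Adding the three bounds proves \eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Take $q(u)=\frac14e^{-|u-\ln\lambda_\star|/2}$, for which $\beta=\frac12$. For $\lambda\ge\lambda_\star=C^{-2}$, put $v=\sqrt\lambda\,C\sqrt{1+\gamma_t(\lambda)}\ge1$. Using $\nu_t\le4\gamma_t$, $\ln v\le v-1$ and $\ln(1/\delta)\ge1$,
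\[
\pen_t(\lambda)\le\ln4-\tfrac12\ln\pi+\tfrac12+\ln v\le0.32+v\le\sqrt2\,v\le\sqrt\lambda\,C\sqrt{D_{\lambda,t}(\delta)} .
\]
The bracket in Theorem~\ref{thm:uniform} is therefore at most $B_{\lambda,t}(\delta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
On the event of Corollary~\ref{cor:floor}, the index in \eqref{eq:ucb} is an upper bound on $f_\star$. Fix any $\lambda\ge\lambda_\star$, and put $u_t=k_{\lambda,t-1}(x_t,x_t)/\lambda\in[0,1/\lambda]$. The regret at time $t\le T$ is at most the index at $x_t$ minus $f_\star(x_t)$, hence at most $2\sqrt{u_t}\,B_{\lambda,T}(\delta)$. By concavity, $u_t\le\ln(1+u_t)/(\lambda\ln(1+1/\lambda))$. Moreover $\sum_{t\le T}\ln(1+u_t)=2\gamma_T(\lambda)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Passive designs}

We condition on the design, and write $z=E_t$ and $P_0=\cN(0,I)$. The statistics are continuous in the tuned parameter. By separability and monotone convergence, it is enough to prove the two bounds equal to $\delta$ for finite families.

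\begin{lemma}[Telescoping]\label{lem:tele}
Let $P_1,\dots,P_m$ be probability measures with densities $R_1,\dots,R_m$ with respect to a probability measure $P$. Let $F_j=\{\max_{i\le j}R_i>1/\delta\}$. If $P_j(F_{j-1})\ge P_{j-1}(F_{j-1})$ for $2\le j\le m$, then $P(F_m)\le\delta$.
\end{lemma}

\begin{proof}
We have $P(F_1)\le\delta P_1(F_1)$. For $j\ge2$, $R_j>1/\delta$ on $F_j\setminus F_{j-1}$, so
\[
P(F_j\setminus F_{j-1})\le\delta\big(P_j(F_j)-P_j(F_{j-1})\big)\le\delta\big(P_j(F_j)-P_{j-1}(F_{j-1})\big).
\]
Summing gives $P(F_m)\le\delta P_m(F_m)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(i)]
Let $K_1\preceq\dots\preceq K_m$ and $P_j=\cN(0,I+K_j)$, so that $dP_j/dP_0=M[K_j]$. The complement of $F_{j-1}$ is an intersection of sublevel sets of positive semidefinite quadratic forms, so it is convex and symmetric. By the inequality of \citet{And55}, the $\cN(0,\Sigma)$-measure of a symmetric convex set is nonincreasing in $\Sigma$ for the positive semidefinite order. This is the hypothesis of Lemma~\ref{lem:tele}.
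\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
The statistic depends only on $z/\|z\|$, which is uniform on the sphere, so we may take $z\sim P_0$. We work in an eigenbasis of $\bK_t$, with eigenvalues $\mu_i$. Let $\lambda_1>\dots>\lambda_m$ and $P_j=\cN(0,I+\bK_t/\lambda_j)$. Integration in polar coordinates shows that $M_t^\circ(\lambda_j)$ is the density of $P_j$ with respect to $P_0$ on the $\sigma$-field generated by $z/\|z\|$. We apply Lemma~\ref{lem:tele} on this $\sigma$-field.

For every $\lambda$,
\[
\{M_t^\circ(\lambda)>1/\delta\}=\Big\{\sum_ic_iz_i^2>0\Big\},\qquad c_i=e^{-D_{\lambda,t}(\delta)/t}-\frac\lambda{\lambda+\mu_i}.
\]
The map $z_i\mapsto\sqrt{s_i}\,z_i$, with $s_i=(1+\mu_i/\lambda_j)/(1+\mu_i/\lambda_{j-1})$, sends $P_{j-1}$ to $P_j$. Both $c_i$ and $s_i$ are increasing functions of $\mu_i$. Suppose $\sum_ic_iz_i^2>0$, and let $s=\min\{s_i:c_i>0\}$. Then $c_is_i\ge c_is$ for every $i$, so $\sum_ic_is_iz_i^2>0$. The map thus sends $F_{j-1}$ into itself. This gives $P_j(F_{j-1})\ge P_{j-1}(F_{j-1})$, and the first claim follows.

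For the envelope, write $\bA=\bA_{\lambda,t}$. The inequality $M_t^\circ(\lambda)\le1/\delta$ is equivalent to
\[
E_t^\top\bA E_t\le\big(e^{D_{\lambda,t}(\delta)/t}-1\big)\,\|E_t\|^2_{I-\bA}.
\]
The quantity $\|Y_t-E_t\|^2_{I-\bA}$ is the minimum of the ridge objective on noiseless data, so it is at most $\lambda C^2$. Hence $\|E_t\|_{I-\bA}\le\|Y_t\|_{I-\bA}+\sqrt\lambda\,C$, and we conclude with \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(ii)]
Let $r^2=2\ln(1/\delta)$. Let $\mu_1,\dots,\mu_n$ be the nonzero eigenvalues of $\bK_t$; if there are none, $M_t\equiv1$. For $u=-\ln\lambda$ put
\[
b_i=e^u\mu_i,\qquad a_i=\frac{b_i}{1+b_i},\qquad\gamma=\frac12\sum_i\ln(1+b_i),\qquad\Delta=r^2+2\gamma-\sum_ia_i .
\]
Then $\Delta\ge r^2$, $\partial_u(2\gamma)=\sum_ia_i$ and $\partial_u\Delta=\sum_ia_i^2$. In an eigenbasis,
\[
2\ln M_t(\lambda)=g(u,z):=\sum_ia_iz_i^2-2\gamma,\qquad z\sim\cN(0,I_n).
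\]
We count the solutions $u$ of $g(u,z)=r^2$.

\emph{A change of variables.}
The function $e^{-u}(r^2+2\gamma)$ has derivative $-e^{-u}\Delta<0$, and it decreases from $\infty$ to $0$. So for each $w\in\R^n\setminus\{0\}$ there is a unique $u=u(w)$ with
\[
\sum_ib_iw_i^2=r^2+2\gamma .
\]
This function is smooth, and $\partial u/\partial w_i=-2b_iw_i/\Delta$. From now on all quantities are evaluated at $u(w)$. Define
\[
F(w)=\big(\sqrt{1+b_i}\,w_i\big)_i,\qquad N=\sum_ia_i(w_i^2-1),\qquad W=\sum_ia_ib_iw_i^2,\qquad U=\sum_ia_i^2w_i^2 .
\]
We have $0<U\le W$. Since $a_ib_i=b_i-a_i$, we also have $N=\Delta-W$.

The map $w\mapsto u(w)$ is a bijection from $F^{-1}(z)$ onto the solutions of $g(u,z)=r^2$, and at such a solution $\partial_ug=N$. Furthermore,
\[
\frac{\partial F_i}{\partial w_j}=\sqrt{1+b_i}\Big(\mathbf 1_{i=j}-\frac{a_iw_i\,b_jw_j}\Delta\Big),\qquad\det\nabla F=e^{\gamma}\frac N\Delta,\qquad\|F(w)\|^2=\|w\|^2+r^2+2\gamma .
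\]
If $\varphi$ is the standard Gaussian density, it follows that $\varphi(F(w))\det\nabla F(w)=\delta\,\varphi(w)N/\Delta$.

Let $n_+(z)$ and $n_-(z)$ count the solutions with $\partial_ug>0$ and $\partial_ug<0$. The area formula gives
\[
\E\,n_\pm(z)=\delta\,\E[N^\pm/\Delta],\qquad w\sim\cN(0,I_n).
\]
By Sard's theorem, for almost every $z$ all solutions are simple. Since $g(-\infty,z)=0$ and $g(+\infty,z)=-\infty$, we then have $n_+=n_-$, and $n_+\ge1$ whenever $\sup_ug>r^2$. Both expectations are finite because $N/\Delta\le1$. Therefore $\E[N/\Delta]=0$, that is, $\E[W/\Delta]=1$. By the Cauchy--Schwarz inequality and $\Delta\ge r^2$,
\begin{equation}\label{eq:cs}
\P\Big(\sup_ug>r^2\Big)\le\frac\delta2\,\E\frac{|N|}\Delta\le\frac\delta2\sqrt{\E\frac{N^2}W\ \E\frac W{\Delta^2}}\le\frac\delta{2r}\sqrt{\E\frac{N^2}W}.
\end{equation}

\emph{A second moment bound.}
It remains to show that $\E[N^2/W]\le4$. Let $h=N/W=\Delta/W-1$ and $\cD=\sum_ia_iw_i\,\partial/\partial w_i$, and consider the vector field $X=(a_iw_ih)_i$. Using $\partial_ua_i=a_i(1-a_i)$ and $(1-a_i)b_i=a_i$,
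\[
\frac{\operatorname{div}(\varphi X)}\varphi=-\frac{N^2}W+\cD h-\frac{2Uh}\Delta .
\]
We have $\cD u=-2W/\Delta$, so $\cD\Delta\le0$. From $W=\sum_i(b_i-a_i)w_i^2$ we get
\[
\cD W=2(W-U)+(W+U)\,\cD u\ \ge\ -2(W+U)W/\Delta .
\]
Hence $\cD h=\cD\Delta/W-\Delta\,\cD W/W^2\le2+2U/W$, and
\[
\frac{N^2}W+\frac{\operatorname{div}(\varphi X)}\varphi\le2+\frac{2U}\Delta\le2+\frac{2W}\Delta .
\]
Integrate against $\varphi$ over $\{\epsilon\le\|w\|\le1/\epsilon\}$ and let $\epsilon\to0$. Both boundary terms vanish. As $w\to0$, $N$ stays bounded and $\Delta\to\infty$, so $X\to0$. As $\|w\|\to\infty$, $\Delta\to r^2$ and $W$ is of order $\|w\|^{-2}$, so $X$ grows at most polynomially. We obtain $\E[N^2/W]\le2+2\,\E[W/\Delta]=4$, and \eqref{eq:cs} gives the bound $\delta/r$.
\end{proof}

\end{document}
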